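# Global optimization with bounded storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated annealing has been recommended for functions with many local minima because it does not have to store them. We determine what this saving costs in the worst case. We consider smooth, polynomially conditioned functions on $\mathbb R^n$ with at most $N$ local minima, $n^C\le N\le 2^{cn}$, whose global minimum can be reached from the starting point by repeated perturbation and descent.

With unlimited storage, $N^{O(1)}$ evaluations suffice. With $M\le cn\log N$ bits, every algorithm needs $n^{\Omega(n)}$ evaluations, as grid search does. For $Cn\log N\le M\le N/2$, the logarithm of the optimal number of evaluations lies between $\frac14-o(1)$ and $\frac12+o(1)$ times $\log^2(N/M)$, provided that this quantity is large compared with $\log N+\log^2n$ and is at most $\frac12n\log n$. The upper bound comes from a new algorithm, which uses a read-only random tape and halves the exponent of the classical small-space search of a directed graph.

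keywords: global optimization, simulated annealing, local search, storage, lower bounds.

## 1. INTRODUCTION

An instance of our problem consists of a smooth function $f:\mathbb R^n\to\mathbb R$ and the starting point $x_0=(0,\dots,0,1)$. The task is to find a point $x$ with

$$f(x)\le \min f+\tfrac12. \tag{1.1}$$

Stochastic methods for this task are of two kinds: (i) methods that keep the local minima they find, such as Multi Level Single Linkage (Rinnooy Kan & Timmer [1987]), and (ii) methods that keep little more than the current point.

Dekkers & Aarts [1988] proposed a method of the second kind, simulated annealing combined with descent steps. They argued that it can handle problems whose minima are too numerous to store. We ask whether *any* method with little storage can do so efficiently. The question is of interest for functions that are easy when storage is free, and we now define such a class.

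Logarithms are to base 2. Put $c=10^{-5}$, $\Lambda=n^a$ and $\eta=\Lambda^{-13}$, where $a$ is a fixed constant, large enough for Appendix A. Implied constants may depend on $a$, and $n$ is always sufficiently large.

**Definition 1.1:** A *descent sequence* from $y$ is a sequence with $|y_0-y|\le\eta$ and

$$|y_{i+1}-y_i+\Lambda^{-1}\nabla f(y_i)|\le\eta .$$

The point $y$ is *attracted* by a local minimum $v$ if every descent sequence from $y$ has $|y_i-v|\le\Lambda^{-5}$ for some $i\le\Lambda^{13}$. □

**Definition 1.2:** Let $\xi$ be uniform on $[-n^{-4},n^{-4}]^n$. There is a *hop* from a local minimum $u$ to a local minimum $v$ if $u+\xi$ is attracted by $v$ with probability at least $1/N$. A *route* is a sequence of hops from $x_0$ to a global minimum. □

Hops are the moves of basin hopping (Wales & Doye [1997]).

**Definition 1.3:** $\mathcal F(n,N)$ is the set of $C^\infty$ functions such that:

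(i) the derivatives of orders 1, 2 and 3 have norm at most $\Lambda$, and $|f(x_0)|\le\Lambda$;

(ii) there are at most $N$ local minima, all in the closed unit ball and all with Hessian at least $\Lambda^{-1}I$;

(iii) $x_0$ is a local minimum, and a route exists. □

**Definition 1.4:** An *algorithm with $M$ bits* has a state $s\in\{0,1\}^M$, initially zero, and a read-only random tape. At step $t$ it chooses a point as a function of $t$, $s$ and the tape. It receives the value and all derivatives of $f$ there, which counts as one *evaluation*, and computes its next state. Computation is free.

$T(n,N,M)$ is the least $T$ for which some such algorithm has the following property: for every $f\in\mathcal F(n,N)$, its $T$-th point satisfies (1.1) with probability at least $2/3$. □

This covers every cooling schedule, generation mechanism and local search that fits in $M$ bits.

**Theorem 1.1:** *There is a constant $C$ such that the following holds for $n\ge C$, $n^C\le N\le2^{cn}$ and $M\le N/2$. Write $T=T(n,N,M)$ and $\lambda=\log(N/M)$.*

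*(i) If $M\le cn\log N$, then $T\ge n^{n/8}$.*

*(ii) If $M\ge n\log n$, then $T\ge\lfloor N/4\rfloor$ and*

$$\log T\ \ge\ \min\{\tfrac18n\log n,\ \tfrac14\lambda^2-C\lambda\log(2\lambda)\}. \tag{1.2}$$

*(iii) If $M\ge Cn\log N$, then*

$$\log T\ \le\ \min\{Cn\log n,\ \tfrac12(\lambda+7\log n)^2+C\log N\}. \tag{1.3}$$

Section 2 discusses earlier work and proves parts (i) and (ii). Section 3 gives the algorithm for part (iii). Section 4 compares the regimes, and Section 5 states what remains open. The hard test functions are constructed in Appendix A.

## 2. BOUNDED STORAGE: THEORY

### 2.1 *Earlier Work*

The closest results fall into two classes.

– The first class concerns convex problems. Following a question of Woodworth & Srebro [2019], Marsden, Sharan, Sidford & Valiant [2022] showed that small storage costs a polynomial factor in convex minimization; see also Menart, Nikolov & Shamir [2026]. For feasibility problems with very small accuracy parameters, Blanchard [2024] and Yu & Blanchard [2026] obtained superpolynomial losses. These losses disappear once an $n\times n$ matrix can be stored. Definition 1.4 is modelled on the one used in this literature.

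– The second class concerns reachability in directed graphs with $N$ vertices. Savitch [1970] needs $O(\log^2N)$ bits. Barnes, Buss, Ruzzo & Schieber [1998] use $M$ bits and a running time whose logarithm has leading term $\lambda^2$. Jeffery & Pass [2025] reach $\frac12\lambda\log N$ with a quantum algorithm. Lower bounds were proved for automata that move pebbles on the graph, starting with Cook & Rackoff [1980]. For such automata Edmonds, Poon & Achlioptas [1999] proved the time bound $2^{\Omega(\lambda^2)}$ when $M\le N^{1-\delta}$. For larger $M$ their exponent loses a factor $\log\log N$. As Chmel, Dudeja, Koucký, Mertz & Rajgopal [2026] point out, pebbling bounds can fail for algorithms that superimpose stored data.

Our lower bounds hold for arbitrary uses of the storage. They borrow the following ideas:

– nested traps that exhaust the pebbles, from Cook & Rackoff;

– cutting a run into windows, from Borodin & Cook [1982], and doing so recursively on a recursive graph, from Edmonds, Poon & Achlioptas;

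– extracting pebbles from an arbitrary computation, from Dwork, Naor & Wee [2005];

– hiding a smooth function along random directions, as in Carmon, Duchi, Hinder & Sidford [2020].

### 2.2 *The Mathematical Model*

A *graph* will be an acyclic directed graph on a fixed set $V$ with a root. Each vertex has an ordered list of at most $\Delta$ successors, with repetitions allowed. We assume $2\le\Delta\le|V|\le N/4$ and put $m=\lceil\log\Delta\rceil$.

Each vertex receives a *label* $z_v$, a unit vector whose first $m$ coordinates vanish. The root has label $x_0$. The labels are *regular* if $|\langle z_u,z_v\rangle|\le1/100$ for $u\ne v$. We also fix *depths* $h_v\in[0,\frac14]$, independently of the graph.

**Lemma 2.1:** *For every graph with regular labels there are functions $f$ and $f_g$ ($g\in V$), and sets $\tau(x)\subset V$ ($x\in\mathbb R^n$), with the following properties.*

*(a) If $g$ is reachable from the root, then $f_g\in\mathcal F(n,N)$. Every edge $(u,v)$ gives a hop from $z_u$ to $z_v$ of probability at least $1/(3\Delta)$. The value $f(z_v)+h_v$ does not depend on $v$.*

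*(b) If $g\notin\tau(x)$, then $f_g=f$ near $x$, and $f_g(x)>\min f_g+\frac12$.*

*(c) $\tau(x)$ has at most two elements and does not depend on the edges. It can be computed from $x$ and the labels of any set known to contain it. Near $x$, the function $f$ is determined by $\tau(x)$, the lists of its elements, and the labels of its elements and their successors.*

*(d) If $v\in\tau(x)$, then $z_v$ is within $1/n$ of the linear span of $x$ and the label of the other element of $\tau(x)$, if there is one.*

The proof is in Appendix A. The lemma lets us replace evaluations by questions about the graph.

**Definition 2.1:** An *explorer* is a deterministic procedure with $T$ steps and states in $\{0,1\}^M$. In *configuration* $(t,s)$ it *queries* at most two vertices, determined by $(t,s)$. It learns their lists and chooses its next state. □

**Definition 2.2:** A *window* is an interval of steps. A vertex other than the root is *guessed* in a window $I$ if it is queried in $I$ and none of its predecessors is queried at a step of $I$ before its first query in $I$. A run is *$K$-honest* if at most $K$ vertices are guessed in each window, and none in $[1,T]$. □

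**Lemma 2.2:** *Let $M\ge n\log n$, $T=T(n,N,M)\le n^{n/8}$ and $K=\lfloor24M/(n\log n)\rfloor$. Let $(G,g)$ be a random graph on $V$ together with a vertex reachable from the root. Then there is an explorer whose run on $G$, with probability at least $\frac12$, is $K$-honest and queries $g$.*

Proof: Choose the non-root labels independently and uniformly. They are irregular with probability at most $2|V|^2e^{-(n-m)/20000}=o(1)$.

The squared distance from a uniform point of the unit sphere of $\mathbb R^{n-m}$ to a plane through the origin has the beta distribution with parameters $(n-m-2)/2$ and $1$. Hence a random label is within $1/n$ of a given subspace of dimension at most two with probability at most

$$q=n^{-(n-m-2)}. \tag{2.1}$$

For a subspace of $\mathbb R^n$, first project it onto the space of labels, which does not increase the distance.

Fix $G$, the tape and a configuration, and run the optimal algorithm on $f$ from that configuration. An evaluation at $x$ is said to query $\tau(x)$. Call a vertex *exposed* if it is the root, has been queried, or is a successor of a queried vertex. Call a step *surprising* if it queries an unexposed vertex.

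Fix a list of $J$ steps, each with a set of one or two vertices. There are at most $(T|V|^2)^J$ such lists. Simulate the run, drawing a label only when its vertex becomes exposed. At a listed step, take the listed set as $\tau(x)$. At any other step, compute $\tau(x)$ from the exposed labels. Answer by Lemma 2.1(c), and stop if this is impossible.

Suppose the labels are regular and the list describes the first $J$ surprising steps. Then the simulation agrees with the run up to the last listed step. At each listed step, by Lemma 2.1(d), the label drawn last in the listed set is fresh and falls within $1/n$ of an already determined subspace of dimension at most two. By (2.1), this happens at all $J$ steps with probability at most $q^J$. So regular labels and $J$ surprising steps occur together with probability at most

$$(T|V|^2q)^J\le n^{-Jn/4}. \tag{2.2}$$

Apply (2.2) with $J=\lceil12M/(n\log n)\rceil$ to each of the at most $2^{2M}$ configurations, and with $J=1$ to the initial one. Since $2(J-1)\le K$, the probability of regular labels and a run that is not $K$-honest is $o(1)$.

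By Lemma 2.1(b), the runs on $f$ and $f_g$ agree until $g$ is queried, and success on $f_g$ requires such a query. Thus, with probability at least $\frac23-o(1)$, the labels are regular and the run on $f$ is $K$-honest and queries $g$. Fix a tape and regular labels for which this probability is at least $\frac12$. By Lemma 2.1(c), the algorithm is then an explorer. □

### 2.3 *Storage of a Few Points*

A *maze* of level 0 is a single vertex, which is its entrance and its exit. A maze of level $j$ has vertices $y_0,\dots,y_\ell$, where $\ell=4M$, with entrance $y_0$ and exit $y_\ell$.

For each $i<\ell$, the successors of $y_i$ are the entrances of two new mazes of level $j-1$, called *branches*. An independent fair coin declares one branch *live* and the other *dead*. The exit of the live branch has the successor $y_{i+1}$, and the exit of the dead branch has none.

A maze of level $j$ has at most $(4\ell)^j$ vertices, and every vertex has at most one predecessor. Let $G$ consist of a root followed by a maze of level $K$, and let $g$ be the exit of that maze.

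**Theorem 2.1:** *Let $T,|V|\le2^M$. For every explorer, the probability that its run on $G$ is $K$-honest and queries $g$ is at most $(4M+1)2^{-M}$.*

Proof: Fix a maze $U$ of positive level, a configuration, and all coins except the $\ell$ coins of $U$. Run the explorer from this configuration, ordering simultaneous queries in a fixed way.

Coin $i$ affects only the lists of the exits of the two branches at $y_i$. So the first of these exits to be queried is dead with conditional probability $\frac12$. Call the run *lucky* if it queries an exit at every $y_i$ and meets the live one first for all but at most one $i$. This has probability at most $(\ell+1)2^{-\ell}$.

There are at most $2^{3M}$ pairs of a maze and a configuration. Hence, outside an event of the stated probability, no pair gives a lucky run. Assume this from now on.

Let $P_t$ be the set of vertices guessed in $[t,T]$ in the actual run. Definition 2.2 gives two rules:

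– a non-root vertex queried at step $t$ belongs to $P_t$;

– if $t'<t''$ and $v\in P_{t''}\setminus P_{t'}$, then the predecessor of $v$ is queried in $[t',t'')$.

We claim that if $U$ has level $j$, $P_{t'}\cap U=\emptyset$, and the exit of $U$ lies in $P_{t''}$ with $t''>t'$, then

$$|P_t\cap U|\ge j+1\quad\text{for some }t\in(t',t'']. \tag{2.3}$$

This is clear for $j=0$. Suppose it holds for level $j-1$ and fails for $U$. Let $t_0$ be the last time in $[t',t'']$ at which $P_t\cap U$ is contained in a single dead branch of $U$, say $U_0$. Such a time exists, and $t_0<t''$.

No exit of another dead branch $U_1$ is queried in $[t_0,t'']$. Otherwise the induction hypothesis gives $|P_t\cap U_1|\ge j$ for some $t\in(t_0,t'']$. As $|P_t\cap U|\le j$, this contradicts the choice of $t_0$.

On the other hand, the path from the entrance to the exit of $U$ avoids $P_{t_0}$. Applying the two rules backwards along this path shows that all live exits are queried in $[t_0,t'')$. So the run from the configuration at $t_0$ is lucky, a contradiction. This proves (2.3).

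In a $K$-honest run, $P_1=\emptyset$ and $|P_t|\le K$. By (2.3) with $j=K$, such a run never queries $g$. □

Proof of Theorem 1.1(i): By monotonicity we may take $M=\lfloor cn\log N\rfloor\ge n\log n$. With $K$ as in Lemma 2.2,

$$|V|\le1+(16M)^K\le1+n^{2K}\le1+N^{48c}\le N/4 .$$

If $T\le n^{n/8}$, then Lemma 2.2 contradicts Theorem 2.1. □

Here $\Delta=2$, and all possible edges respect one fixed order of $V$. If the depths increase along that order, the hard functions have a route on which every hop lowers the function value and has probability at least $1/6$.

### 2.4 *Storage of Many Points*

Mazes are large because each dead branch is used only once. We now share the dead branches, as often as is possible without making them easy to recognize.

Fix $k\ge1$ and define

$$d_j=2^{8+\lfloor(k-j)/2\rfloor},\qquad E_j=2^{22+k-j}M,\qquad W_j=E_j\Big(1+\frac{k-j}2\Big).$$

Then

$$W_{j-1}=2W_j+E_j,\qquad E_j\ge64Md_j^2. \tag{2.4}$$

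We build $W_j$ *tunnels* of level $j$. Those of level 0 are single vertices, each its own entrance and exit. For $j\ge1$, divide the tunnels of level $j-1$ in a fixed way into $W_j$ *fronts* and $W_j+E_j$ *backs*. Then make the following random choices, independently for each level.

– Choose a uniform injection $\pi$ from fronts to backs. The $E_j$ backs outside its image are *decoys*.

– Give each front $i$ a *row* of $d_j$ entries. At a uniform position put the *true entry* $\pi(i)$. Fill the other positions with independent uniform decoys.

The successors of the exit of front $i$ are the entrances of the backs in its row. The exit of $\pi(i)$ has one successor, a new vertex. This vertex is the exit of tunnel $i$ of level $j$, and the entrance of that tunnel is the entrance of front $i$. Exits of decoys have no successors.

Finally, the root points to all entrances of level $k$, and $g$ is an independent uniform exit of level $k$. We have

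$$|V|\le2W_0\le2^{24+k}kM. \tag{2.5}$$

The *spine* of tunnel $i$ is the path formed by the spine of front $i$, the spine of $\pi(i)$, and the exit. At level 0 it is the single vertex. Spines of the same level are disjoint, and an edge from outside can enter a spine only at its entrance.

Each non-root vertex lies on the spine of exactly one tunnel that is a decoy or has level $k$. Edges between these spines lead to a strictly lower level. Hence the graph is acyclic.

Let $X_j(I)$ be the number of distinct exits of level $j$ queried in the window $I$.

**Lemma 2.3:** *Let $k,T\le2^M$. For every explorer, the following holds with probability at least $1-2^{-8M}$. If the run is $M$-honest, then for all $1\le j\le k$ and all windows $I$,*

$$X_{j-1}(I)\le d_jM\ \Longrightarrow\ X_j(I)<18M. \tag{2.6}$$

Proof: Fix $j$, the choices at the other levels, and a configuration. Put $d=d_j$ and $Q=dM$.

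The run from this configuration learns about the choices at level $j$ through two kinds of *request*. The first query of the exit of a front *displays* its row. The first query of the exit of a back *tests* that back, and the test *succeeds* if the back is not a decoy.

Order simultaneous requests in a fixed way, and consider only the first $Q$ requests. A test is *informed* if the back occurs in a row displayed earlier. We show that, except with probability $2\cdot2^{-12M}$, fewer than $17M$ informed tests succeed.

(i) *Rows with many repetitions.* Call a displayed entry *repeated* if another displayed entry has the same value. True entries are never repeated. Given $\pi$ and the true positions, the decoy parts of the rows, in order of display, are independent and uniform. Add independent rows, if necessary, to make $Q$ of them.

Fix $M$ of these rows and reveal their entries last. By (2.4), each entry equals an earlier one with conditional probability at most $Qd/E_j\le1/64$. If each of the $M$ rows has at least $d/4$ repeated entries, then at least $Md/8$ of their entries equal an earlier one. So the probability that $M$ such rows exist is at most

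$$\binom QM\binom{Md}{Md/8}64^{-Md/8}\le\big(ed\,2^{-d/8}\big)^M\le2^{-12M},$$

because $d\ge256$.

(ii) *Rows with few candidates.* At a given moment, call a displayed entry *open* if it is so far neither repeated nor tested. Suppose a row at some moment has fewer than $d/2$ open entries. Then in the end it has at least $d/4$ repeated entries, or at least $d/4$ entries that are tested and not repeated.

The second case applies to at most $4Q/d=4M$ rows. Outside the event in (i), there are therefore fewer than $5M$ such rows in all. Each of them yields at most one successful test.

(iii) *The other rows.* An informed test succeeds only if it tests an open entry that is the true entry of its row. Consider two open entries of one row, with values $w$ and $w'$. Interchange the names $w$ and $w'$ in $\pi$ and in all rows, and then interchange the two positions in this row. This involution preserves the distribution and all answers received, and it exchanges the roles of the two entries.

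Hence all open entries of a row are equally likely to be the true one. A test in a row with at least $d/2$ open entries thus succeeds with conditional probability at most $2/d$. The probability of $12M$ such successes is at most

$$\binom Q{12M}(2/d)^{12M}\le(e/6)^{12M}\le2^{-12M}.$$

This proves the bound on informed tests. A union bound over the $k$ levels and the $T2^M$ configurations makes it valid for all of them, with probability at least $1-2^{-8M}$.

Now let $I$ be a window of an $M$-honest run with $X_{j-1}(I)\le Q$. Counted from its first configuration, it contains at most $Q$ requests. An exit of level $j$ queried in $I$ is either guessed or preceded by a successful test.

If that test is not informed, then a vertex of the spine of the tested back that is queried earliest in $I$ is guessed. These spines are disjoint and contain no exit of level $j$. So guessed exits and uninformed tests together number at most $M$, and $X_j(I)<M+17M$. □

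**Theorem 2.2:** *Let $k,T\le2^M$ and $T<2^{k^2/4}$. For every explorer, the probability that its run is $M$-honest and queries $g$ is at most $2^{-8M}+2^{-17}$.*

Proof: Assume (2.6), and let $X_j(I)\ge18M$. Cut $I$ from left to right, closing a piece as soon as $X_{j-1}$ reaches $18M$ on it. Every piece, including the remainder, has $X_{j-1}\le19M$. Since $X_{j-1}(I)>d_jM$, there are at least $d_j/19-1\ge d_j/32$ closed pieces.

By induction on $j$, a window with $X_k\ge18M$ has at least

$$\prod_{j=1}^k\frac{d_j}{32}\ \ge\ 2^{k^2/4}$$

steps. Hence $X_k([1,T])<18M$. The vertex $g$ is independent of the run and uniform on $2^{22}M$ exits, which gives the result. □

Proof of Theorem 1.1(ii): Take the largest $k$ with $2^{26+k}kM\le N$. If there is no such $k\ge1$, then $\lambda<27$ and (1.2) is trivial. Otherwise $k\ge\lambda-\log\lambda-27$, and $|V|\le N/4$ by (2.5).

Take $\Delta=|V|$ and note that $K\le M$. Lemma 2.2 and Theorem 2.2 give $T\ge\min\{n^{n/8},2^{k^2/4}\}$, which implies (1.2).

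Finally, apply Lemma 2.2 to a path with $\lfloor N/4\rfloor$ vertices. An honest run needs that many steps to reach the last vertex. □

## 3. BOUNDED STORAGE: ALGORITHMS

### 3.1 *Generation of Local Minima*

Fix $f\in\mathcal F(n,N)$ and a route $u_0,u_1,\dots$ through distinct minima. From the tape take:

– a uniformly shifted cubic grid of mesh $\eta/n$;

– independent copies $\xi_1,\dots,\xi_D$ of $\xi$, where $D=\lceil N\ln(200N)\rceil$.

The *name* of a local minimum is the nearest grid point. It takes $O(n\log n)$ bits, and we identify minima with their names.

**Lemma 3.1:** *There is a routine $H(u,i)$, $0\le i\le D$, which uses $n^{O(1)}$ evaluations and $O(n\log N)$ bits, such that with probability at least $0.98$:*

*(i) $H$ maps names to names, and $H(u,0)=u$;*

*(ii) every hop $(u,v)$ between neighbours on the route, in either direction, has $H(u,i)=v$ for some $i$.*

Proof: For $i\ge1$, start at the name of $u$ plus $\xi_i$, and perform $\Lambda^{13}$ steps of steepest descent, rounding all points to the grid. This is a descent sequence from $u+\xi_i$. Stop at the first point $y$ with

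$$|\nabla f(y)|\le\Lambda^{-4},\qquad \nabla^2f(y)\succeq(2\Lambda)^{-1}I. \tag{3.1}$$

If there is no such point, return $u$.

If (3.1) holds, the Hessian is at least $(4\Lambda)^{-1}I$ within distance $\Lambda^{-2}/4$ of $y$. So there is a local minimum $v'$ with $|y-v'|\le4\Lambda^{-3}$. Within distance $\Lambda^{-2}/2$ of $v'$, an exact descent step contracts towards $v'$ by the factor $1-\Lambda^{-2}/2$. This ball therefore contains no other minimum, and the descent sequence, if continued, stays within $4\Lambda^{-3}$ of $v'$.

Every point within $\Lambda^{-5}$ of a local minimum satisfies (3.1). Hence $v'=v$ whenever $u+\xi_i$ is attracted by $v$.

Continue the descent with $O(\log N)$ bits per coordinate, for enough steps to come within $\zeta=\eta/(200n^2N)$ of $v'$, and round to the grid. The result is the name of $v'$, unless a coordinate of some minimum is within $\zeta$ of a rounding boundary. That event has probability at most $1/100$.

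Finally, (ii) concerns fewer than $2N$ hops. Each is missed by all the $\xi_i$ with probability at most $1/(200N)$. □

All algorithms below keep the best name produced by $H$, comparing values to within $1/8$. To achieve (1.1), it is enough to produce the last minimum of the route.

### 3.2 *The Search Procedure*

Like Savitch, we split a path near its middle. Like Barnes, Buss, Ruzzo & Schieber, we treat the possible middle points in batches. The gain comes from using only a random sample of middle points, which becomes thinner at each level of the recursion. Sampling vertices to hit long paths goes back to Ullman & Yannakakis [1991].

The tape assigns to each name an independent *key*, uniform on the multiples of $N^{-4}$ in $[0,1)$. Put

$$k=\lceil\log N\rceil+1,\qquad g_j=\lceil2^j/(2k)\rceil,\qquad p_j=\min\{1,\,3\ln N/g_j\}.$$

Let $L_j$ be the set of minima with key below $p_j$. With probability at least $0.98$, the keys of the minima are distinct and, for all $1\le j\le k$:

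– every $g_j$ consecutive minima of the route include a member of $L_j$;

– $|L_j|\le200kp_jN\le n^3N2^{-j}$.

The first statement follows from a union bound, and the second from Markov's inequality. We assume these events and those of Lemma 3.1.

Write $u\Rightarrow_0v$ if $v=H(u,i)$ for some $i$. Write $u\Rightarrow_jv$ if $u\Rightarrow_{j-1}v$, or if $u\Rightarrow_{j-1}w\Rightarrow_{j-1}v$ for some $w\in L_j$.

**Lemma 3.2:** *Every minimum $v$ on the route satisfies $u_0\Rightarrow_kv$.*

Proof: Let $R_0=1$ and $R_j=2R_{j-1}-g_j+1$. We show by induction that $u_s\Rightarrow_ju_t$ whenever $0\le t-s\le R_j$. The case $j=0$ is Lemma 3.1.

For $j\ge1$ we may assume $t-s>R_{j-1}$. The interval $[t-R_{j-1},\,s+R_{j-1}]$ then lies between $s$ and $t$ and contains at least $g_j$ integers. One of them is the index of a member of $L_j$, which serves as $w$.

Since $g_j-1\le2^j/(2k)$, we have $R_j\ge2^j(1-j/(2k))$. Thus $R_k\ge N$. □

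Let $B=\max\{1,\lfloor M/n^3\rfloor\}$. In the following procedure, $A$ is a set of at most $B$ minima and $J$ is an interval of keys. FIRST selects the $B$ elements of a set with the smallest keys, or all of them if there are fewer.

```
PROCEDURE REACH (j, A, J);
begin
  if j = 0 then
    out := FIRST{ H(u,i) with key in J : u in A, 0 <= i <= D }
  else begin
    out  := REACH(j-1, A, J);
    rest := [0, p_j);
    repeat
      mid := REACH(j-1, A, rest);
      out := FIRST(out ∪ REACH(j-1, mid, J));
      "remove from rest all keys up to the largest key in mid"
    until |mid| < B
  end;
  REACH := out
end.
```

**Theorem 3.1:** *Let $Z=\{v: u\Rightarrow_jv\text{ for some }u\in A\}$. During REACH$(j,A,J)$, the routine $H$ produces every element of $Z$. The procedure returns FIRST of the elements of $Z$ with key in $J$. A call of level $k$ makes at most*

$$N^{O(1)}\,2^{(\lambda+7\log n)^2/2} \tag{3.2}$$

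*evaluations.*

Proof: By induction, the successive sets *mid* list all $w\in L_j$ with $u\Rightarrow_{j-1}w$ for some $u\in A$, in order of their keys. The first two statements follow from the definition of $\Rightarrow_j$.

Put $\lambda'=\lambda+7\log n$. As $B\ge M/(2n^3)$, a call of level $j$ makes at most

$$3+2|L_j|/B\ \le\ 5\max\{1,2^{\lambda'-j}\}$$

calls of level $j-1$. The product of these bounds over $j$ is at most $5^k2^{\lambda'^2/2}$. A call of level 0 makes $N^{O(1)}$ evaluations. □

Proof of Theorem 1.1(iii): A search of the unit ball on a grid of mesh $1/(4\Lambda n)$ takes $n^{O(n)}$ evaluations and $O(n\log n)$ bits. This gives the first bound in (1.3).

For the second, call REACH$(k,\{u_0\},[0,1))$, and stop if its evaluation bound is exceeded. By Lemma 3.2 and Theorem 3.1, this succeeds with probability at least $0.96$. It remains to bound the storage.

If $M\ge n^3$, the recursion takes $O(kBn\log n)=o(M)$ bits. If $M<n^3$ and $\log N>n^{3/4}$, grid search already meets the second bound. So let $M<n^3$ and $\log N\le n^{3/4}$. Then $B=1$, and we must save a factor $\log n$ on the names held by the recursion.

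Put $\ell=\lfloor\frac14\log n\rfloor$. Call a level *full* if it equals $k$ or is a multiple of $\ell$. Only calls of full levels will receive and return names.

Consider such a call, of level $j>0$ and with $A=\{u\}$, and let $i$ be the next lower full level. Every minimum $v$ held by this call, or by its subcalls of levels above $i$, was obtained through a chain

$$u=v_0\Rightarrow_iv_1\Rightarrow_i\dots\Rightarrow_iv_s=v,\qquad s\le2^{j-i}\le2^\ell .$$

Indeed, a subcall of level $j'$ starts from a chain of length at most $2^{j-i}-2^{j'-i}$ and extends it by at most $2^{j'-i}$.

Store the keys of $v_1,\dots,v_s$ instead of the name of $v$. The name of $v_{t+1}$ is recovered from that of $v_t$ by one call of level $i$, with $J$ a single key. We recover a name only before a call of level $i$ and before returning from level $j$.

This multiplies the number of calls by at most $2^{\ell+2}$ for each full level, hence by $N^{O(1)}$ in all. The storage is

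$$O\big((k/\ell+1)\,n\log n+k\,2^\ell\log N+n\log N\big)=O(n\log N).$$

This completes the proof of Theorem 1.1. □

### 3.3 *Symmetric Hops*

Dekkers & Aarts observed that descent steps destroy the symmetry of the generation mechanism. The lower bounds depend on this loss of symmetry, as the random walk argument of Aleliunas, Karp, Lipton, Lovász & Rackoff [1979] shows.

**Theorem 3.2:** *Suppose $f\in\mathcal F(n,N)$ has a route in which the reverse of every hop is also a hop. Then $O(n\log N)$ bits and $N^{O(1)}$ evaluations suffice to achieve (1.1) with probability at least $2/3$.*

Proof: From $u$, draw $i\in\{1,\dots,D\}$ uniformly and generate $v=H(u,i)$. Accept $v$ if $i$ is the least index that gives $v$ and $H(v,i')=u$ for some $i'$.

This Markov chain is symmetric, so the uniform distribution on its communicating class is stationary. On the event of Lemma 3.1, neighbours on the route have transition probability $1/D$. Each such transition therefore recurs in mean time at most $ND$, which also bounds the mean passage time between neighbours. By Markov's inequality, $10N^2D$ steps reach the end of the route with probability at least $0.9$. □

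## 4. COMPARISON OF THE REGIMES

For $n^{\log n}\le N\le2^{cn}$ and $Cn\log N\le M\le N/2$, Theorem 1.1 gives

$$\log T=\Theta\big(\min\{n\log n,\ \log N+\log^2(N/M)\}\big). \tag{4.1}$$

For such $N$, a number of evaluations polynomial in $N$ is possible if and only if $M\ge N/2^{O(\sqrt{\log N})}$. Table 4.1 shows the case $N=\lfloor2^{\sqrt n}\rfloor$.

table 4.1 Optimal number of evaluations for $N=\lfloor2^{\sqrt n}\rfloor$:

| storage $M$ | $\log T$ |
|---|---|
| at most $cn\log N$ | at least $\frac18n\log n$ |
| at least $Cn\log N$, polynomial in $n$ | between $(\frac14-o(1))n$ and $(\frac12+o(1))n$ |
| $N^\beta$, for fixed $0<\beta<1$ | between $(\frac14-o(1))(1-\beta)^2n$ and $(\frac12+o(1))(1-\beta)^2n$ |
| $N/2^{O(n^{1/4})}$ | $\Theta(\sqrt n)$ |

There are two consequences for simulated annealing, whatever its cooling schedule and generation mechanism.

– An implementation that holds a bounded number of points, with $O(\log n)$ bits per coordinate, needs $n^{n/8}$ evaluations on some functions with only $n^{O(1)}$ local minima and a downhill route. Storing the minima solves the same functions in $n^{O(1)}$ evaluations.

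– An implementation with any polynomial storage, for instance with a quasi-Newton matrix, needs $n^{n/8}$ evaluations on some functions with $2^{O(\sqrt{n\log n})}$ local minima.

## 5. CONCLUSION AND DISCUSSION

On $\mathcal F(n,N)$, no method with negligible storage is as efficient as a method that keeps its minima. Polynomial effort requires one bit per local minimum, up to a factor $N^{o(1)}$. Below a threshold of order $n\log N$ bits, the exponent is of the same order as that of grid search. The cause is the one-way character of descent, since a reversible route can be followed with little storage.

We have not determined the leading constant in the middle regime, only that it lies between $\frac14$ and $\frac12$. The proof of Lemma 2.3 grants the explorer unlimited storage inside a window. For that reason it needs rows no longer than about $\sqrt{E_j/M}$, and longer rows would require a different argument.

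The results concern the worst case, and the test functions are built for the purpose. They do not contradict the good behaviour of annealing on standard test problems. The algorithms of Section 3 use second derivatives and a random tape that is not charged to the storage, and no attempt was made to make their polynomial factors small.

## APPENDIX A

We construct the test functions and prove Lemma 2.1. The region of attraction of $z_v$ is a tiny ball together with thin cones, one for each edge into $v$. Each cone is wide near the tail of its edge and extremely narrow near the head. It is therefore easy to find from one end only.

*The cones.* Put $\theta=n^{-3}$, $\kappa=n^{-5}$ and $r=n^{-6}$. For all $u\ne v$, let $\omega_{vu}=(z_u-z_v)/|z_u-z_v|$ and

$$C(u,v)=\{z_v+s\omega:\ r/2\le s\le2,\ |\omega|=1,\ |\omega-\omega_{vu}|\le\theta\}.$$

By regularity, $1.4\le|z_u-z_v|\le1.43$. Also, a linear combination of at most four labels has norm at least $0.98$ times the Euclidean norm of its coefficients.

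A point $x\in C(u,v)$ is within $s\theta\le1.5t\theta$ of $(1-t)z_v+tz_u$, where $t=s/|z_u-z_v|\in(0,1.5)$. Hence $\frac12\le|x|\le3$, and

$$x\in C(u,v),\ |x-z_w|\le1/n\ \Longrightarrow\ w\in\{u,v\}. \tag{A.1}$$

Suppose also $x\in C(u',v')$, with parameter $t'$. The coefficients of any label in the two combinations differ by at most $2\theta(t+t')\le6\theta$. Therefore

$$v=v'\ \Longrightarrow\ u=u',\qquad\quad v\notin\{u',v'\}\ \Longrightarrow\ |x-z_u|\le11\theta. \tag{A.2}$$

For the first implication, $u\ne u'$ would give $t,t'\le2\theta(t+t')$, which is impossible. For the second, we get $|1-t|\le6\theta$.

*The sets $\tau(x)$.* Call $(u,v)$ *active* at $x$ if $x\in C(u,v)$ and $|x-z_u|>1/n$. Let $\tau(x)$ consist of the members of active pairs and of all $w$ with $|x-z_w|\le1/n$.

By (A.2), all active pairs have the same two members. Together with (A.1), this gives $|\tau(x)|\le2$, with equality only if there is an active pair. Applying the definition to any set of vertices that contains $\tau(x)$ gives $\tau(x)$ again.

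Property (d) is clear if $\tau(x)$ has one element. If $(u,v)$ is active, then $z_u$ is within $2\theta$ of the span of $x$ and $z_v$. Moreover, $x-z_u$ is within $2\theta$ of $(1-t)(z_v-z_u)$, which forces $|1-t|\ge1/(2n)$. So $z_v$ is within $4n\theta\le1/n$ of the span of $x$ and $z_u$. This proves (d).

*The wells.* Let $\alpha$ be the smooth function equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. It is nondecreasing, $\alpha(\frac12)=\frac12$, and $\alpha'\ge\alpha>0$ on $(0,\frac12]$.

Let $b(s)=\exp(-s^2/(4-s^2))$ for $0\le s<2$, and $b(s)=0$ for $s\ge2$. Then $b'\le-sb/2$ and $b(1.44)>\frac13$. Put $\gamma(s)=\alpha(2-2s/r)$.

Assign distinct sign vectors in $\{\pm1\}^m$ to the positions of a list. For an edge $e$ from $u$ to $v$ with sign vector $\epsilon$, put

$$\chi_e(\omega)=\alpha\big(2-2|\omega-\omega_{vu}|^2/\theta^2\big)\prod_{l=1}^m\alpha\big(4\epsilon_l\omega_l/\kappa-1\big).$$

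The functions $\chi_e$ of the edges into $v$ have disjoint supports. For $x=z_v+s\omega$ with $|\omega|=1$, define

$$\varphi_v(x)=b(s)\Big[\gamma(s)+(1-\gamma(s))\sum_{e\text{ into }v}\chi_e(\omega)\Big].$$

This function is smooth and equals $b(s)$ for $s\le r/2$. The bracket lies in $[0,1]$ and does not increase with $s$, so

$$\partial\varphi_v/\partial s\le-s\varphi_v/2. \tag{A.3}$$

The supports of the $\varphi_v$ are pairwise disjoint. The balls of radius $r$ around the labels clearly are. So suppose that $x$ lies in the support of the term of an edge from $u$ to $v$. There are two cases.

– Let $x$ be within $r$ of $z_w$, where $w\ne v$. Then $w=u$ by (A.1). Hence $s\ge1$ and $|x_1|\ge\kappa/4>r$, a contradiction.

– Let $x$ lie in the support of the term of an edge from $u'$ to $v'\ne v$. As the graph is acyclic, we may assume by symmetry that $v\notin\{u',v'\}$. By (A.2) and (A.1), $|x-z_u|\le11\theta$ and $u\in\{u',v'\}$. Again $|x_1|\ge\kappa/4$. If $u=u'$, the two sign vectors conflict. If $u=v'$, then $|x_1|\le\theta|x-z_u|\le11\theta^2<\kappa/4$, a contradiction.

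Let $\Phi=\sum_v\varphi_v$. Near any point it involves at most one vertex and one edge. So its derivatives of orders 1 to 3 are bounded by some $\Lambda_0=n^{O(1)}$, with $\Lambda_0\ge1$. By (A.3),

$$\tfrac1{16}\le\Phi(x)\le\tfrac14\ \Longrightarrow\ |\nabla\Phi(x)|\ge r/64. \tag{A.4}$$

*The functions.* We add a slight slope to remove the plateau outside the wells. Put $\mu=(r/64)^2/(5\Lambda_0)$, $\delta=r/(n\Lambda_0)$ and

$$\Psi(t)=\int_0^t\alpha\big((y-\tfrac1{16})/\mu\big)\,dy .$$

Define

$$f(x)=\delta\,\alpha(2-8\Phi(x))\sqrt{1+|x|^2}-\Psi(\Phi(x))-\sum_vh_v\,b(4|x-z_v|/r),$$

$$f_g(x)=f(x)-b(4|x-z_g|/r).$$

The support of the term of an edge contains $x$ only if the tail of the edge lies in $\tau(x)$. The support of a term belonging to a vertex contains $x$ only if that vertex lies in $\tau(x)$. This completes the proof of (c).

Property (b) follows from $f\ge-\Psi(1)-\frac14$ and $f_g(z_g)\le-\Psi(1)-1$. Also $f(z_v)=-\Psi(1)-h_v$.

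*The local minima of $f_g$.* We distinguish four regions.

(i) $\Phi\le\frac1{16}$. The gradient is $\delta x/\sqrt{1+|x|^2}$. The only critical point is the origin, a local minimum with Hessian $\delta I$.

(ii) $\frac1{16}<\Phi\le\frac1{16}+\frac\mu2$. Locally $f_g=\delta\sqrt{1+|x|^2}-\Psi(\Phi)$, and $\Psi''\ge\Psi'/\mu>0$. As $|x|\ge\frac12$, a critical point has $\delta\le3\Lambda_0\Psi'$. By (A.4), the second derivative there in the direction of $\nabla\Phi$ is at most

$$\delta+\Lambda_0\Psi'-\Psi''|\nabla\Phi|^2\le(4\Lambda_0-5\Lambda_0)\Psi'<0 .$$

So this region contains no local minimum.

(iii) $\frac1{16}+\frac\mu2<\Phi\le\frac14$. Here $\Psi'\ge\frac12$, so $|\nabla f_g|\ge r/128-O(\delta\Lambda_0)>0$.

(iv) $U_v=\{\varphi_v>\frac14\}$. Here the first term of $f$ vanishes and $\Psi'=1$. By (A.3),

$$\partial f_g/\partial s\ge s/8. \tag{A.5}$$

The only critical point is $z_v$, and its Hessian is at least $\frac12I$.

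Thus $f_g$ has exactly $|V|+1\le N$ local minima, and $z_g$ is the global one. All parameters and their inverses are polynomially bounded in $n$. Conditions (i) and (ii) of Definition 1.3 therefore hold once $a$ is a sufficiently large absolute constant. We also take $\Lambda\ge\Lambda_0$.

*The hops.* Let $e$ be an edge from $u$ to $v$ with sign vector $\epsilon$. With probability $2^{-m}(1-1/n)^m\ge1/(3\Delta)\ge1/N$, we have $\epsilon_l\xi_l\ge\kappa$ for all $l\le m$.

In that case, write $z_u+\xi=z_v+s\omega$. Then $s\le1.44$, $|\omega-\omega_{vu}|\le2|\xi|\le\theta/2$, and $\epsilon_l\omega_l\ge\kappa/2$. Hence $\chi_e(\omega)=1$ and $\varphi_v(z_u+\xi)>\frac13$. Every descent sequence from this point starts in $U_v$.

Let $y_i\in U_v$ with $|y_i-z_v|>\Lambda^{-5}$. By (A.5), the exact descent step lowers $f_g$ by at least $\Lambda^{-11}/128$. The error raises it by at most $\Lambda^{-12}$. Along the step and the error segment, $f_g$ never exceeds $f_g(y_i)<-\Psi(\frac14)$. Since $f_g=-\Psi(\frac14)$ on the boundary of $U_v$, we obtain

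$$y_{i+1}\in U_v,\qquad f_g(y_{i+1})\le f_g(y_i)-\Lambda^{-12}.$$

As $f_g\ge-3$, this can happen at most $3\Lambda^{12}$ times. So $z_u+\xi$ is attracted by $z_v$.

Every edge thus gives a hop, and a path from the root to $g$ gives a route. This proves (a) and completes the proof of Lemma 2.1. □
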